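# Multi-Epoch SGD Outperforms One-Pass SGD and Full-Batch Gradient Descent: A $d\log\log d$ Threshold in Single-Index Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a $d$-dimensional single-index model with quadratic activation, trained on the correlation loss. One-pass stochastic gradient descent (SGD) needs order $d\log d$ samples, and Kovačević et al. (2026) proved that full-batch gradient flow needs at least as many. This suggests that data reuse does not help unless the activation is truncated. We show that it does help, provided the samples are reused one at a time. With the same loss and the same untruncated activation, multi-epoch SGD without replacement has sample complexity $\Theta(d\log\log d)$, for every data-independent ordering and every stable step size of order $1/d$. We determine the limiting overlap, and we find the best and worst orderings with their sharp thresholds. After tuning the step size, repeating one fixed order has threshold $\frac38 d\log\log d$, while reversing the order after each epoch has threshold $\frac32 d\log\log d$. Given the same number of steps, SGD with replacement fails even with $d(\log d)^{1-\epsilon}$ samples.

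## 1 Introduction

Theoretical comparisons of data reuse usually contrast two algorithms. One-pass SGD sees each sample once, and full-batch gradient descent (GD) sees every sample at every step. The common procedure of sweeping repeatedly through the dataset lies between them. One might expect its sample complexity to lie between theirs as well.

We test this expectation on the Gaussian single-index model with quadratic activation,
$$x_i\sim\mathcal N(0,I_d),\qquad y_i=\langle x_i,\theta^\star\rangle^2,\qquad \|\theta^\star\|=1,\qquad i=1,\dots,n,\tag{1}$$
trained with the correlation loss $\ell(x,y;\theta)=-y\langle x,\theta\rangle^2$. Here both extremes meet the same barrier.

One-pass SGD needs $n\gtrsim d\log d$, since it takes that many steps to leave the equator (Ben Arous et al., 2021). Full-batch spherical gradient flow converges to the top eigenvector of $\sum_i y_ix_ix_i^\top$. For $n=o(d\log d)$, the largest labels make this eigenvector uninformative (Kovačević et al., 2026, Section 3.1). The same authors remove the barrier by truncating the activation. We leave the activation and the loss unchanged, and ask:

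1. *Can multi-epoch SGD learn (1) at sample sizes where one-pass SGD and full-batch GD both fail?*
2. *How does the answer depend on the order in which the samples are revisited?*

### 1.1 Our contributions

We take step size $\gamma/(2d)$, with $\gamma\in(0,4/3)$ fixed. This is the stable range, in which the drift toward $\theta^\star$ exceeds the gradient noise. Define
$$\delta_-=\frac{\log\log d}{2\gamma},\qquad \delta_+=\frac{\log\log d}{2\gamma-\frac32\gamma^2},\qquad \bar m=\sqrt{\frac{4-3\gamma}{4+12\gamma}}.\tag{2}$$

- For $n/d$ above $\delta_+$, **every** data-independent sequence of permutations reaches overlap $\bar m$ within $O(d\log d)$ steps. For $n/d$ below $\delta_-$, **none** sustains a nontrivial overlap (Section 3).
- Both bounds are attained. The cyclic order has sharp threshold $\delta_-$, and the order that is reversed after each epoch has sharp threshold $\delta_+$ (Section 4.1).
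- With sampling with replacement and $n\le d(\log d)^{1-\epsilon}$, the overlap vanishes at any given step $t=o(n\log d)$ (Section 4.2).

The iterated logarithm has a simple origin. Relative to the mean growth of a generic direction, one epoch multiplies the signal by $e^{2\gamma n/d}$. Over the corresponding time, gradient flow multiplies the direction of $x_i$ by about $e^{\gamma y_i}$. As $\max_i y_i\approx2\log d$, the signal wins only if $n\gtrsim d\log d$. An epoch of SGD visits $x_i$ exactly once, so the factor is $1+\gamma y_i$ instead. The signal then only has to beat $\log d$.

### 1.2 Related work

**Data reuse in single-index learning.** The closest work is Kovačević et al. (2026), which proves the full-batch lower bound above and shows that $O(d)$ samples suffice after truncation. Linear sample size is also achieved by spectral methods with preprocessed labels (Chen and Candès, 2017; Lu and Li, 2020; Mondelli and Montanari, 2018) and by randomly initialized message passing (Chen et al., 2026). These methods change the activation, the labels or the update. We change only how the data are visited.

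Dandi et al. (2024) and Lee et al. (2024) show that repeating samples can lower the information exponent. For an even target such as (1), it cannot go below two. Fan and Wang (2026) characterize multi-pass SGD for $n\asymp d$ over a bounded number of epochs. Our results require both $n/d$ and the number of epochs to diverge.

**Data ordering.** Comparisons between shuffling schemes have mostly concerned optimization rates (HaoChen and Sra, 2019; Liu, 2026). Rajput et al. (2022) show that reversing the order every other epoch accelerates convergence on quadratic objectives. De Sa et al. (2026) find that in interpolating least squares a single shuffle improves on independent sampling by a constant factor, while reversal does not. In our setting, the order decides whether the target is learned at all.

**Products of random matrices.** Our iteration is Oja's algorithm (Oja, 1982) run repeatedly on the same data. The low-dimensional description of a single pass in Lemma A.1(a) is standard (Saad and Solla, 1995; Tan and Vershynin, 2023). Our lower bounds adapt the idea of bounding Lyapunov exponents by making a parameter complex (Herman, 1983; Sorets and Spencer, 1991). The recursion in Lemma C.2 is a discrete analogue of the moment equations of free multiplicative Brownian motion (Biane, 1997).

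## 2 Problem setup

**Notation.** We write $\delta=n/d$ and $\mu=\log\log d$. Throughout, $d\to\infty$ and
$$1\le\delta=o(\log d).$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\tau(G)=\operatorname{tr}(G)/d$ the normalized trace. The parameters $\gamma\in(0,4/3)$, $\epsilon\in(0,1)$ and $A\ge1$ are fixed. Constants $C,c>0$ may depend on them and may change between occurrences. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Optimization algorithms.** Let $\theta_0$ be uniform on the unit sphere and independent of the data. Given indices $i_1,i_2,\dots$, projected SGD with step size $\gamma/(2d)$ is
$$\theta_t=\frac{S_{i_t}\theta_{t-1}}{\|S_{i_t}\theta_{t-1}\|},\qquad S_i=I+\frac\gamma d\,y_ix_ix_i^\top.\tag{3}$$
Since the loss is homogeneous, unnormalized Euclidean SGD produces the same directions.

A *schedule* is a sequence of permutations of $\{1,\dots,n\}$, one per epoch, independent of the data and of $\theta_0$. The *cyclic* schedule repeats one permutation. The *flip-flop* schedule alternates between a permutation and its reverse. *Random reshuffling* draws a new uniform permutation in each epoch.

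Both baselines fail throughout our range of $\delta$. The full-batch version of (3) is a power iteration with the same limit as the flow of Kovačević et al. (2026). The failure of a single pass of (3) is recorded in (7) below.

**Sustained weak recovery.** The overlap after $k$ epochs is $m_k=|\langle\theta_{kn},\theta^\star\rangle|$. A schedule *sustains weak recovery* if there are a constant $\zeta>0$ and a polynomially bounded horizon $N$ such that, w.h.p., $m_k>\zeta$ for all but a vanishing fraction of the epochs $k\le N$. All thresholds refer to this notion.

## 3 Sample complexity of multi-epoch SGD

### 3.1 $O(d\log\log d)$ samples suffice for every schedule

**Theorem 1.** *Assume $\delta\ge(1+\epsilon)\delta_+$. There is a constant $C$ such that, for every schedule,*
$$\max_{C\log d/\delta\,\le\, k\,\le\, d^A}|m_k-\bar m|\to0\qquad\text{in probability}.$$

The number of gradient evaluations is $O(d\log d)$, as for one-pass SGD. The number of distinct samples is smaller by a factor of order $\log d/\log\log d$. Moreover, $\bar m\to1$ as $\gamma\to0$. If $\delta/\log\log d\to\infty$, a diagonal argument therefore gives strong recovery with a slowly vanishing $\gamma$.

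*Proof sketch.* After a scalar normalization, an epoch acts as a rank-one matrix of size $e^{2\gamma\delta}$ plus a remainder of size about $e^{3\gamma^2\delta/2}\log d$. We bound the remainder by computing a moment of order nearly $d$ on a fixed vector, and then averaging over that vector.

Successive epochs use the same data, so their rank-one parts could in principle cancel. A correlation inequality for the entries of $S_i$ rules this out for any pair of orders. The complete proof is in Appendix A. ∎

### 3.2 Every schedule requires $\Omega(d\log\log d)$ samples

**Theorem 2.** *Assume $\delta\le(1-\epsilon)\delta_-$ and fix $\zeta>0$. For every schedule and every deterministic horizon $1\le N\le d^A$, w.h.p.,*
$$\frac1N\,\#\{1\le k\le N:\ m_k>\zeta\}\le\frac{\delta}{\delta_-}+o(1).$$

Thus no schedule sustains weak recovery below $\delta_-$. If $n=o(d\log\log d)$, almost all epochs have vanishing overlap.

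*Proof sketch.* An epoch that ends with constant overlap multiplies the norm of the unnormalized iterate by $O(e^{2\gamma\delta})$, in the same scalar normalization. We show that the average growth per epoch is at least $(\log d)^{1-o(1)}$.

To do so, we view the projection of the iterate on $x_i$ as a polynomial in $\langle x_i,\theta^\star\rangle$. We count its roots in a large complex disk and apply Cartan's lemma. This shows that the projection is large for many samples, whatever cancellations occur along the trajectory. See Appendix B. ∎

## 4 The role of the data order

### 4.1 The best and the worst schedule

Theorems 1 and 2 confine the transition of every schedule to $[\delta_-,\delta_+]$. Neither endpoint can be improved.

**Theorem 3.** *There is a constant $C$ such that the following limits hold in probability.*

*(a) For the cyclic schedule with $\delta\ge(1+\epsilon)\delta_-$, we have $\sup_{k\ge C\log d/\delta}|m_k-\bar m|\to0$.*

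*(b) For the cyclic schedule with $\delta\le(1-\epsilon)\delta_-$, we have $\frac1N\sum_{k=1}^Nm_k\to0$ for every deterministic $1\le N\le d^A$.*

*(c) For the flip-flop schedule with $\delta\le(1-\epsilon)\delta_+$, we have $\sup_{k\ge C\log d/\mu}m_k\to0$.*

In (c), the overlap also vanishes during the first $c\log d/\mu$ epochs, by (7). Hence no horizon gives sustained recovery.

Suppose that $n=\kappa\, d\log\log d$. The cyclic schedule succeeds for $1/(2\kappa)<\gamma<4/3$, a nonempty interval exactly when $\kappa>3/8$. As $\gamma$ decreases through this interval, the squared overlap improves toward $(8\kappa-3)/(8\kappa+12)$. Below the interval, its time average drops to zero.

For the flip-flop schedule the best step size is $\gamma=2/3$, and the threshold is $\kappa=3/2$. Reversing the order thus costs a factor of four in samples.

*Proof sketch.* Let $\Pi$ be the matrix of one epoch. The cyclic schedule is a power iteration on $\Pi$, and the flip-flop schedule is a power iteration on $\Pi^\top\Pi$.

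A sample with a large label contributes a term $\gamma y_ip_iq_i^\top$ to $\Pi$. We show that $\|p_i\|\|q_i\|\approx e^{3\gamma^2\delta/2}$, whereas $\langle p_i,q_i\rangle\approx1$. Gradient noise therefore inflates the singular value created by the sample, but not its contribution to high powers of $\Pi$. See Appendix C. ∎

### 4.2 Sampling with replacement fails

**Theorem 4.** *Assume $\delta\le(\log d)^{1-\epsilon}$. Let the indices $i_t$ be i.i.d. uniform on $\{1,\dots,n\}$, independent of the data and of $\theta_0$. For every deterministic $t=o(n\log d)$, we have $\langle\theta_t,\theta^\star\rangle\to0$ in probability.*

For example, take $n=2d\log\log d$ and $\gamma=2/3$. After $O(d\log d)$ steps, random reshuffling has squared overlap $1/6+o(1)$. After the same number of steps on the same data, sampling with replacement has overlap $o(1)$.

*Proof sketch.* Within the last $o(d)$ steps, many samples with large labels are drawn for the first time and then drawn about $\log d/(4\mu)$ times in all. By the polynomial argument used for Theorem 2, these repetitions multiply the norm by a power of $d$. The window is too short for the signal to keep up. See Appendix D. ∎

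## 5 Concluding remarks

For the quadratic activation and the correlation loss, the $d\log d$ barrier shared by one-pass SGD and full-batch GD does not extend to the algorithms between them. Visiting each sample exactly once per epoch reduces it to $d\log\log d$, with a constant that depends on the order.

Several questions remain. We locate the transition of random reshuffling only within $[\delta_-,\delta_+]$. The time-averaged statement in Theorem 3(b) does not exclude rare successful epochs. Finally, our proofs use a fixed $\gamma<4/3$ and the linearity of (3) before normalization. They do not cover general step-size schedules, the squared loss, or the variant that first projects the gradient onto the tangent space.

## Appendix A. Proof of Theorem 1

### A.1 Conventions

We condition on the schedule; all bounds are uniform in it. Write $x_i=z_i\theta^\star+\xi_i$ with $\xi_i\perp\theta^\star$, so that $y_i=z_i^2$. Set
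$$\lambda=\delta+\mu=o(\log d),\qquad s=e^{2\gamma\delta},\qquad b=e^{3\gamma^2\delta/2}.$$

A quantity is *moderate* if it is at most $e^{C\lambda}$. It is *negligible* if it is bounded by a deterministic sequence that is $o(e^{-C\lambda})$ for every $C$. We write $\mathrm{negl}$ for a scalar or matrix of negligible norm. Powers of $\log d$ are moderate, moderate quantities are at most $d^{o(1)}$, and $d^{-c}$ is negligible.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $d$. We take union bounds over polynomially many such events without comment.

For a level $L\in\{3\log d,\lambda^2\}$, define
$$a_i=\gamma y_i\mathbf 1\{y_i\le L\},\qquad M_i=e^{-\gamma/d}\Big(I+\frac{a_i}{d}x_ix_i^\top\Big).$$
This truncation is only a proof device. Since $L/\lambda\to\infty$, up to negligible errors
$$\mathbb Ea=\gamma,\qquad \mathbb E[az^2]=3\gamma,\qquad \mathbb Ea^2=3\gamma^2,\qquad \mathbb E[a^2z^2]=15\gamma^2.\tag{4}$$
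A *pass of length $t$* is a product of the $M_i$ over $t\le n$ distinct deterministic indices. The transpose of a pass is a pass.

Let $\Pi_k$ be the product of the matrices $e^{-\gamma/d}S_i$ over epoch $k$, and let $v_k=\Pi_k\cdots\Pi_1\theta_0$. Then $m_k=|\langle v_k,\theta^\star\rangle|/\|v_k\|$. W.h.p. $\log d\le\max_iy_i\le3\log d$, and on this event each $\Pi_k$ coincides with a pass at level $L=3\log d$. We also use the deterministic inequality
$$\|S_iw\|^2\ge\|w\|^2+\frac{2\gamma y_i}{d}\langle x_i,w\rangle^2.\tag{5}$$

Finally, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a standard Gaussian vector $g$,
$$\mathbb P\big(|g^\top Gg-\operatorname{tr}G|>u\big)\le2\exp\big(-c\min\{u^2/\|G\|_F^2,\ u/\|G\|\}\big).$$

### A.2 Structure of one pass

**Lemma A.1.** *Let $\Lambda$ be a pass of length $t=Td$, and let $\chi=15\gamma/(4-3\gamma)$. Put $\alpha=\langle\theta^\star,\Lambda\theta^\star\rangle$, $r=\Lambda\theta^\star/\alpha$ and $l=\Lambda^\top\theta^\star/\alpha$.*

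*(a) W.o.p., up to negligible errors,*
$$\alpha=e^{2\gamma T},\qquad \|r\|^2=\|l\|^2=1+\chi\big(1-e^{-(4\gamma-3\gamma^2)T}\big),\qquad \|\Lambda\|_F^2/d=e^{3\gamma^2T}.$$

*(b) W.o.p., $\Lambda=\alpha\,rl^\top+B$ with $\|B\|\le CL\sqrt\lambda\,e^{3\gamma^2T/2}$.*

*(c) The norm $\|\Lambda\|$ is moderate w.o.p., and also in $L^p$ for every fixed $p$.*

*Proof.* Relabel so that $\Lambda=\Lambda_t$, where $\Lambda_j=M_j\cdots M_1$.

**Part (a).** Fix a unit vector $v$. Put $\alpha_j=\langle\theta^\star,\Lambda_jv\rangle$ and $\omega_j=\|\Lambda_jv\|^2-\alpha_j^2$. Stop the process when $\|\Lambda_jv\|$ first exceeds $e^{C_0\lambda}$. Before stopping, (4) gives the conditional expectations
$$\mathbb E_{j}[\alpha_{j+1}-\alpha_j]=\frac{2\gamma\alpha_j+\mathrm{negl}}d,\qquad \mathbb E_{j}[\omega_{j+1}-\omega_j]=\frac{3\gamma^2\omega_j+15\gamma^2\alpha_j^2+\mathrm{negl}}d.$$
The increments have $L^p$ norm at most $C_pe^{2C_0\lambda}/d$. By the Burkholder and Markov inequalities, both martingale parts stay below $d^{-1/3}$ w.o.p.

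Solving the two linear recursions amplifies errors by a moderate factor. Hence, with $T'=j/d$,
$$\alpha_j=\alpha_0e^{2\gamma T'}+\mathrm{negl},\qquad \omega_j=\omega_0e^{3\gamma^2T'}+\chi\alpha_0^2\big(e^{4\gamma T'}-e^{3\gamma^2T'}\big)+\mathrm{negl}.$$
For $C_0$ large, this shows that the process never stops. The claims follow by applying these formulas to $\Lambda$ and $\Lambda^\top$, with $v$ ranging over an orthonormal basis containing $\theta^\star$.

**Part (b).** Let $r_j=\Lambda_j\theta^\star/\langle\theta^\star,\Lambda_j\theta^\star\rangle$ and $B_j=(I-r_j\theta^{\star\top})\Lambda_j$. Then $B_t=B$, and the range of $B_j$ is orthogonal to $\theta^\star$. Since $M_jr_{j-1}$ is proportional to $r_j$,
$$B_j=(I-r_j\theta^{\star\top})M_jB_{j-1}.$$

Let $\mathcal E$ be the event that, for all $j\le t$,
$$\|r_j\|\le C_1,\qquad \|x_j\|^2\le d+d^{2/3},\qquad |\langle x_j,r_{j-1}\rangle|\le\log d.$$
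It holds w.o.p. by (a), and on it $\|r_j-r_{j-1}\|\le d^{-1/2+o(1)}$.

Fix a unit vector $v$. Let $w\perp\theta^\star$ be the direction of $B_{j-1}v$, chosen arbitrarily if this vector vanishes, and let $g=\langle x_j,w\rangle$. Given the past, $g$ and $z_j$ are independent standard Gaussians, and
$$(I-r_j\theta^{\star\top})M_jw=e^{-\gamma/d}\Big(w+\frac{a_jg}{d}(x_j-z_jr_j)\Big).$$
On $\mathcal E$, the squared norm of this vector is at most $e^{X_j/d}$, where
$$X_j=(2a_j+a_j^2)g^2-2a_j\beta z_jg-2\gamma+d^{-1/4}(1+g^2)$$
and $\beta$ is $\langle r_{j-1},w\rangle$ clipped to $[-C_1,C_1]$.

We have $\mathbb E_{j-1}X_j=3\gamma^2+\mathrm{negl}$ and $|X_j|\le C(1+a_j)^2(1+g^2)$. Take $\nu=1/(L^2\lambda)$, so that $\nu|X_j|\le(1+g^2)/4$ for large $d$. From $e^u\le1+u+u^2e^{|u|}$ we get
$$\mathbb E_{j-1}e^{\nu X_j}\le\exp\big(\nu(3\gamma^2+\mathrm{negl})+C\nu^2\big).$$
Set $p=2\nu d$. Iterating, and using $\nu\delta\to0$, gives
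$$\big(\mathbb E\,\mathbf 1_{\mathcal E}\|Bv\|^p\big)^{1/p}\le2e^{3\gamma^2T/2}.\tag{6}$$

The event $\mathcal E$ does not depend on $v$, so we may average over a uniform unit vector $v$. If $u$ is a top right singular vector of $B$, then $\|Bv\|\ge\|B\||\langle u,v\rangle|$. Also $(\mathbb E_v|\langle u,v\rangle|^p)^{1/p}\ge c\sqrt{p/d}$ for $2\le p\le d$. Hence (6) yields
$$\big(\mathbb E\,\mathbf 1_{\mathcal E}\|B\|^p\big)^{1/p}\le C\nu^{-1/2}e^{3\gamma^2T/2}.$$
Since $p\ge\sqrt d$, Markov's inequality proves (b).

**Part (c).** The first claim follows from (a) and (b). For fixed $p$, we have $\mathbb E\|M_iv\|^{2p}\le(1+C_p/d)\|v\|^{2p}$. Thus $\|\Lambda\|_F$ has $L^{2p}$ norm at most $\sqrt d\,e^{C_p\delta}\le d$. Cauchy–Schwarz on the exceptional event gives the second claim. ∎

By (5), $\|v_k\|\ge e^{-\gamma\delta k}$. Since $\theta_0$ is independent of the data, Lemma A.1(c) implies that, w.h.p.,
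$$m_k\le e^{C\lambda k}d^{-1/2}\qquad\text{for all }1\le k\le\log d.\tag{7}$$
In particular, $m_1\to0$.

### A.3 Two passes over the same data

**Lemma A.2.** *Let $\Lambda,\Lambda'$ be passes at the same level, of lengths $t,t'$. Their index sets may overlap arbitrarily. W.o.p.,*
$$\langle\theta^\star,\Lambda'\Lambda\theta^\star\rangle\ge e^{2\gamma(t+t')/d}-\mathrm{negl},\qquad \tau(\Lambda'\Lambda)\ge1-\mathrm{negl}.$$

*Proof.* Choose coordinates with $\theta^\star=e_1$. The matrix $\mathbb EM_i$ is diagonal. Its first entry is $1+(2\gamma+\mathrm{negl})/d$, and the others are $1+\mathrm{negl}/d$.

Any two entries of $axx^\top$, and hence of $M_i$, have nonnegative covariance. Indeed, an off-diagonal entry has mean zero, and the mixed moment either vanishes by sign symmetry or is the mean of a square. For two distinct diagonal entries, the covariance is $2\gamma^2+\mathrm{negl}$ or $12\gamma^2+\mathrm{negl}$ by (4). The remaining case is a variance.

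Expand $(\Lambda'\Lambda)_{jj}$ as a sum of products of entries. Each sample contributes at most two factors to each product, and the samples are independent. Therefore
$$\mathbb E(\Lambda'\Lambda)_{jj}\ge(\mathbb E\Lambda'\,\mathbb E\Lambda)_{jj}.$$
It remains to show that $F=(\Lambda'\Lambda)_{jj}$ is within $d^{-1/3}$ of its mean w.o.p.

Let $F_i$ be $F$ with $a_i$ replaced by zero. Then $F-F_i$ is a sum of at most three terms of the form
$$\frac{a_i}d\langle x_i,u\rangle\langle x_i,u'\rangle\qquad\text{or}\qquad\frac{a_i^2}{d^2}\langle x_i,u\rangle\,(x_i^\top Gx_i)\,\langle x_i,u'\rangle.$$
Here $u,u',G$ are independent of $x_i$, and their norms are moderate in every $L^p$ by Lemma A.1(c). So $\|F-F_i\|_{L^p}\le d^{-1+o(1)}$.

As $F_i$ does not depend on sample $i$, the increments of the Doob martingale of $F$ obey the same bound. Burkholder's inequality gives $\|F-\mathbb EF\|_{L^p}\le d^{-1/2+o(1)}$ for every fixed $p$, which suffices. ∎

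### A.4 Concluding the argument

**Lemma A.3.** *Let $T_k$ be a finite or infinite sequence of nonzero multiples of $r_kl_k^\top+E_k$, independent of $\theta_0$. Assume*
$$1\le\|r_k\|,\|l_k\|\le C,\qquad\langle l_{k+1},r_k\rangle\ge\tfrac12,\qquad\|E_k\|\le\varepsilon=o(1).$$
*Let $k_0=\lceil4\log d/\log(1/\varepsilon)\rceil$. W.h.p., for all $k\ge k_0$, the vector $T_k\cdots T_1\theta_0$ is proportional to $r_k+O(\sqrt\varepsilon)$.*

*Proof.* We may take $T_k=r_kl_k^\top+E_k$. Call $w$ *aligned at time $k$* if $|\langle l_k,w\rangle|\ge\sqrt\varepsilon\|w\|$. In that case
$$T_kw=\langle l_k,w\rangle\big(r_k+O(\sqrt\varepsilon)\big),$$
so $|\langle l_{k+1},T_kw\rangle|\ge c\|T_kw\|$. Alignment therefore persists, and it suffices to show that it occurs by time $k_0$.

Starting from $w=l_1$, the same calculation gives $\|T_{k_0}\cdots T_1\|\ge c^{k_0}$. Hence $\|T_{k_0}\cdots T_1\theta_0\|\ge c^{k_0}/d$ w.h.p. If alignment had not occurred, this norm would be at most $(C\sqrt\varepsilon)^{k_0}$. That is impossible, because $(C\sqrt\varepsilon/c)^{k_0}\le\varepsilon^{k_0/3}<1/d$. ∎

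*Proof of Theorem 1.* Apply Lemma A.1 with $L=3\log d$ to each $\Pi_k$, $k\le d^A$. It shows that $\Pi_k$ is a multiple of $r_kl_k^\top+E_k$, with
$$\|E_k\|\le C\sqrt\lambda\,(\log d)\,b/s\le e^{-c\delta}.$$
The last step uses $\delta\ge(1+\epsilon)\delta_+$. Lemma A.2 gives $\langle l_{k+1},r_k\rangle\ge1-o(1)$. Finally, $\langle r_k,\theta^\star\rangle=1$ and $\|r_k\|^2\to1+\chi=\bar m^{-2}$. The theorem follows from Lemma A.3. ∎

## Appendix B. Proof of Theorem 2

### B.1 Growth caused by one sample

Set $R^2=\log d/\mu$ and $h=\log d/\mu^4$. We use Cartan's lemma (Levin, 1996): if $\psi$ is a monic polynomial of degree $\nu\ge1$, the set $\{|\psi|\le u^\nu\}$ can be covered by disks of total radius at most $2eu$.

**Lemma B.1.** *Let $2\le k\le d^A$ and $\log^2d\le\Gamma=d^{o(1)}$. Let $v$ be a deterministic unit vector and $U_1,\dots,U_{k-1}$ deterministic matrices. Write $U_{ji}=U_{j-1}\cdots U_i$ for $1\le i<j\le k$, and assume*
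$$\tau(U_i)\ge\tfrac12,\qquad\|U_{ji}\|_F\le\sqrt d\,\Gamma^{j-i},\qquad\|U_{j1}v\|\le\Gamma^{j-1}.$$
*Let $x=z\theta^\star+\xi$, where $\xi$ is standard Gaussian on the orthogonal complement of $\theta^\star$, and $z$ is independent and uniform on $[-R,R]$. Put $S=I+\gamma z^2xx^\top/d$. Then, w.h.p. and uniformly in $v$ and the $U_i$, we have $\gamma z^2\ge1$ and*
$$|x^\top U_{k-1}S\cdots U_1Sv|\ge\Gamma^{-5}h^{k-1}.$$

*Proof.* Regard $z$ as a complex variable, with transposes taken without conjugation. Let $u_1=x^\top v$ and $u_j=x^\top U_{j-1}S\cdots U_1Sv$. These polynomials in $z$ satisfy
$$u_j=g_j+\gamma z^2\sum_{i<j}K_{ji}u_i,\qquad g_j=x^\top U_{j1}v,\qquad K_{ji}=\frac{x^\top U_{ji}x}d.\tag{8}$$

**Bounds on the coefficients.** Let $\rho=\Gamma^3$. By Hanson–Wright and Gaussian tail bounds, w.o.p. over $\xi$ and for all $|z|\le\rho$,
$$|K_{ji}-\tau(U_{ji})|\le C\rho^2\log^2d\;\|U_{ji}\|_F/d\le d^{-1/3}\Gamma^{j-i}.$$
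Consequently, on this disk,
$$|K_{j,j-1}|\ge\tfrac13,\qquad|K_{ji}|\le2\Gamma^{j-i},\qquad|g_j|\le2\rho\Gamma^{j-1}.$$

On the circle $|z|=\rho$, w.h.p.,
$$|u_1|\ge\big||\langle\xi,v\rangle|-\rho|\langle\theta^\star,v\rangle|\big|\ge1/\Gamma.$$
If $|\langle\theta^\star,v\rangle|\le1/2$, this holds because $\langle\xi,v\rangle$ has bounded density. Otherwise the term containing $\rho$ dominates.

**Solving the recursion on the circle.** We claim that, for $|z|=\rho$ and $j\ge2$,
$$u_j=\gamma z^2K_{j,j-1}u_{j-1}(1+\varepsilon_j),\qquad|\varepsilon_j|\le\tfrac12.\tag{9}$$
Note that (9) implies $|u_j|\ge(\gamma\rho^2/6)|u_{j-1}|\ge\Gamma^5|u_{j-1}|$. If (9) holds for indices below $j$, then (8) gives
$$|\varepsilon_j|\le\frac{6\,\Gamma^{j}}{\gamma\rho\,\Gamma^{5(j-2)}}+6\sum_{q\ge2}\Gamma^{q-5(q-1)}\le\frac C\Gamma.$$
This proves (9) by induction.

**Returning to the real axis.** The functions $K_{j,j-1}$ have no zeros in the disk, and $1+\varepsilon_j$ has winding number zero. The polynomial $u_1$ has at most one zero. By (9) and the argument principle, $u_k$ has $\nu\in\{2k-2,2k-1\}$ zeros in the disk.

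Write $u_k=\psi G$, where $\psi$ is monic with exactly these zeros. On the circle, $|\psi|\le(2\rho)^{2k-1}$ and $|u_k|\ge\Gamma^{-1}(\gamma\rho^2/6)^{k-1}$. Since $G$ has no zeros in the disk, the minimum modulus principle gives
$$|G(z)|\ge\tfrac12\Gamma^{-4}(\gamma/24)^{k-1}\qquad\text{for }|z|\le\rho.$$

Now draw $z$ uniformly from $[-R,R]$. By Cartan's lemma, $|\psi(z)|\ge(R/\mu)^{2k-2}$ with probability $1-O(1/\mu)$. Since $\gamma R^2/(24\mu^2)\ge h$ for large $d$, the bound follows. Finally, $\mathbb P(\gamma z^2<1)=O(1/R)$. ∎

Let $\varphi$ be the density of the uniform law on $[-R,R]$ with respect to $\mathcal N(0,1)$. Then $\varphi\le e^{R^2}=d^{o(1)}$.

**Proposition B.2.** *For every schedule and every deterministic $2\le N\le d^A$, w.h.p., $\|v_N\|\ge d^{-o(1)}h^N$.*

*Proof.* Fix a sample $i$ and replace the law of $z_i$ by the uniform law on $[-R,R]$. Let $U_j$ be $e^{-\gamma/d}$ times the product of the matrices $e^{-\gamma/d}S_{i'}$ applied strictly between the $j$-th and $(j+1)$-th visits to $i$. Let $v$ be the direction of the iterate just before the first visit. These objects are independent of $x_i$.

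W.h.p., each $U_j$ is a product of two passes, up to the factor $e^{-\gamma/d}$. By Lemmas A.1(c) and A.2, the hypotheses of Lemma B.1 hold w.h.p. with $k=N$ and $\Gamma=e^{C\lambda}$.

Let $w$ be the unnormalized iterate, scaled as $v_N$ is, just before the $N$-th visit to $i$. Call $i$ *good* if $\gamma y_i\ge1$ and
$$|\langle x_i,w\rangle|\ge e^{-\gamma\delta}\Gamma^{-5}h^{N-1}.$$
Lemma B.1 shows that $i$ is good w.h.p. under the modified law. Under the original law, this reads
$$\mathbb E\big[\varphi(z_i)\mathbf 1\{i\text{ is not good}\}\big]=o(1),\qquad\text{uniformly in }i.$$

By Chebyshev's inequality, $\frac1n\sum_i\varphi(z_i)\to1$ in probability. Markov's inequality then gives $\sum_{i\text{ good}}\varphi(z_i)\ge n/2$ w.h.p. Thus at least $nd^{-o(1)}$ samples are good. Summing (5) over the last epoch yields $\|v_N\|^2\ge d^{-o(1)}h^{2N}$. ∎

### B.2 Concluding the argument

*Proof of Theorem 2.* Here $\lambda\le C\mu$. By (7), there is $c_0>0$ such that $\max_{1\le k\le c_0\log d/\mu}m_k\to0$. We may therefore assume $N\ge c_0\log d/\mu$. Proposition B.2 then gives, w.h.p.,
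$$\frac1N\log\|v_N\|\ge(1-o(1))\mu.\tag{10}$$

Let $u=\delta/\delta_-<1$, so that $b\le s=e^{u\mu}$. Put $G_k=\log(\|v_k\|/\|v_{k-1}\|)$. By Lemma A.1 with $L=3\log d$,
$$G_k\le\log\|\Pi_k\|\le(1+u+o(1))\mu.$$
The same lemma gives $\|\Pi_k^\top\theta^\star\|\le Cs$, so $m_k\le Cse^{-G_k}$. Hence $G_k\le(u+o(1))\mu$ whenever $m_k>\zeta$.

Let $\phi$ be the fraction of epochs with $m_k>\zeta$. By (10),
$$1-o(1)\le\phi u+(1-\phi)(1+u)=1+u-\phi.$$
This is the claim. ∎

## Appendix C. Proof of Theorem 3

Relabel the samples so that the first epoch visits $1,\dots,n$ in order, and write $\Pi=\Pi_1$. In this appendix, $a_i$ and $M_i$ are defined at level $L=\lambda^2$. Let $\Lambda_{(i,j]}=M_j\cdots M_{i+1}$, and decompose $\Lambda=\Lambda_{(0,n]}=\alpha rl^\top+B$ as in Lemma A.1. Thus $\|B\|\le C\lambda^{5/2}b$.

### C.1 Separating the large labels

Let $H=\{i:y_i>\lambda^2\}$. By Markov's inequality, w.h.p. $|H|\le ne^{-\lambda^2/3}$, so $|H|/d$ is negligible. We work on this event and on $\{\max_iy_i\le3\log d\}$.

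Let $\mathcal G$ be generated by all the $z_i$ and by the $\xi_i$ with $i\notin H$. The passes are $\mathcal G$-measurable. Given $\mathcal G$, the vectors $\xi_i$ with $i\in H$ are independent Gaussians.

**Lemma C.1.** *Let $G_{ji}$ be $\mathcal G$-measurable matrices and $w_i$ be $\mathcal G$-measurable vectors, all of norm at most a moderate $\Gamma$. Conditionally on $\mathcal G$, w.o.p.,*
$$\big(x_j^\top G_{ji}x_i/d\big)_{j,i\in H}=\operatorname{diag}\big(\tau(G_{ii})\big)+\mathrm{negl},\qquad\sum_{i\in H}\langle x_i,w_i\rangle^2/d=\mathrm{negl}.$$

*Proof.* The second sum is at most $C|H|\Gamma^2\log^2d/d$ w.o.p. In the first matrix, the terms involving $z_i$ or $z_j$ contribute at most $C\Gamma\log^2d/d$ to each entry. Their Frobenius norm is therefore negligible.

For unit vectors $u,u'\in\mathbb R^H$, the sum $\sum_{j,i}u_ju_i'\,\xi_j^\top G_{ji}\xi_i/d$ is a Gaussian quadratic form. Its matrix has operator norm at most $\Gamma/d$ and Frobenius norm at most $\Gamma/\sqrt d$. Its mean is $\sum_iu_iu_i'\tau(G_{ii})+O(\Gamma/d)$.

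Apply Hanson–Wright and take a union bound over two $1/4$-nets, each of size at most $9^{|H|}$. The deviation in operator norm is w.o.p. at most $C\Gamma\sqrt{(|H|+\sqrt d)/d}$, which is negligible. ∎

Let $P$ and $Q$ have columns
$$p_i=\Lambda_{(i,n]}x_i/\sqrt d,\qquad q_i=\Lambda_{(0,i]}^\top x_i/\sqrt d,\qquad i\in H.$$
Let $D=\operatorname{diag}(\gamma y_i)_{i\in H}$, so that $\|D\|\le4\log d$. Expanding $\Pi$ in the updates from $H$ gives the exact identity
$$\Pi=\Lambda+PD\sum_{\nu\ge0}(JD)^\nu Q^\top,\qquad J_{ji}=\mathbf 1\{i<j\}\,x_j^\top\Lambda_{(i,j]}x_i/d.$$
By Lemmas C.1 and A.1, the matrix $J$ is negligible, and
$$P^\top P=\operatorname{diag}\big(e^{3\gamma^2(n-i)/d}\big)+\mathrm{negl},\qquad Q^\top Q=\operatorname{diag}\big(e^{3\gamma^2i/d}\big)+\mathrm{negl}.\tag{11}$$
Using Lemma C.1 once more, together with cyclicity of the trace, we obtain for each fixed $j\ge0$
$$\Pi=\Lambda+PDQ^\top+\mathrm{negl},\qquad Q^\top\Lambda^jP=\tau(\Lambda^{j+1})I+\mathrm{negl}.\tag{12}$$

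### C.2 Powers of the epoch matrix

**Lemma C.2.** *For each fixed $j\ge1$, w.o.p., $|\tau(\Lambda^j)|\le\lambda^{C_j}$.*

*Proof.* Let $W_t$ be the ordered product of $(I+a_ix_ix_i^\top/d)/(1+a_i/d)$ over $i\le t$. By Hoeffding's inequality and (4), w.o.p. $W_t$ equals $\Lambda_{(0,t]}$ times a scalar $1+o(1)$, for all $t$.

Put $f_j(t)=\tau(W_t^j)$. Expanding in the last sample,
$$\Big(1+\frac{a_t}d\Big)^jf_j(t)=f_j(t-1)+\frac1d\sum_{\emptyset\ne\mathcal I\subseteq\mathbb Z/j\mathbb Z}a_t^{|\mathcal I|}\prod_{g}\frac{x_t^\top W_{t-1}^gx_t}d,$$
where $g$ runs over the cyclic gaps between consecutive elements of $\mathcal I$. By Hanson–Wright, each factor equals $f_g(t-1)+O(d^{-1/3})$ w.o.p.

The singletons contribute $ja_tf_j(t-1)/d$, which cancels the first-order term on the left. Therefore
$$f_j(t)-f_j(t-1)=\frac1d\sum_{|\mathcal I|\ge2}a_t^{|\mathcal I|}\prod_gf_g(t-1)+O(d^{-5/4}).$$
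Every gap on the right is smaller than $j$. Since $f_j(0)=1$, $a_t\le2\lambda^2$ and $n/d\le\lambda$, summation over $t$ and induction on $j$ prove the claim. ∎

**Proposition C.3.** *There is a constant $C$ such that, for every fixed $K\ge1$, w.h.p.,*
$$\|\Pi^K-\Lambda^K\|\le e^{C\lambda}\max\{b,\log d\}^K,\qquad\theta^{\star\top}(\Pi^K-\Lambda^K)=\mathrm{negl}.$$

*Proof.* By (12), up to a negligible error, $\Pi^K-\Lambda^K$ is a sum of fewer than $2^K$ terms
$$\Lambda^{j_0}PD\,(Q^\top\Lambda^{j_1}P)\,D\cdots D\,Q^\top\Lambda^{j_\nu},\qquad\nu\ge1,\quad\nu+j_0+\dots+j_\nu=K.$$
Each interior factor $Q^\top\Lambda^jP$ has norm at most $\lambda^{C_K}$, by (12) and Lemma C.2.

For the outer factors, Lemma C.1 shows that $l^\top B^jP$ and $Q^\top B^jr$ are negligible for fixed $j$. Hence
$$\Lambda^jP=B^jP+\mathrm{negl},\qquad Q^\top\Lambda^j=Q^\top B^j+\mathrm{negl}.$$
After enlarging $C_K$, each term thus has norm at most
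$$\lambda^{C_K}\|P\|\|Q\|\,b^{j_0+j_\nu}(\log d)^\nu+\mathrm{negl}.$$
By (11), $\|P\|\|Q\|$ is moderate. Also $2^K\lambda^{C_K}\le e^\lambda$ for large $d$. This proves the first claim, with $C$ independent of $K$.

The second claim holds because $\theta^{\star\top}\Lambda^{j_0}P$ is negligible, again by Lemma C.1. ∎

### C.3 Concluding the argument

*Proof of Theorem 3(a).* Here $\lambda\le C\delta$ and $\max\{b,\log d\}\le se^{-c\delta}$. By Proposition C.3, there is a constant $K$ such that, w.h.p.,
$$\|\Pi^{K'}-\Lambda^{K'}\|\le s^{K'}e^{-\delta}\qquad\text{for }K\le K'<2K.$$
By Lemmas A.1 and A.2, $\Lambda=\alpha(rl^\top+O(e^{-c\delta}))$, with $\alpha=(1+o(1))s$ and $1-o(1)\le\langle l,r\rangle\le C$. Each such $\Pi^{K'}$ is therefore a multiple of $rl^\top+O(e^{-c\delta})$.

Apply Lemma A.3 to the sequence $\Pi^{K'},\Pi^K,\Pi^K,\dots$ for each of the $K$ values of $K'$. This covers all epochs $k\ge C\log d/\delta$. Since $\langle r,\theta^\star\rangle/\|r\|\to\bar m$, the claim follows. ∎

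*Proof of Theorem 3(b).* As in Section B.2, we may assume $N\ge c_0\log d/\mu$, so that (10) holds. Fix $K$ and $\zeta>0$, and put $G_k=\log(\|v_k\|/\|v_{k-K}\|)$ for $K\le k\le N$.

The sum of the $G_k$ telescopes, and one epoch changes $\log\|v_k\|$ by at most $C\mu$. By (10), the average of the $G_k$ is at least $(1-o(1))K\mu$.

Here $\lambda\le C\mu$, $b\le\log d$ and $\|\Lambda\|\le e^{(1-\epsilon+o(1))\mu}$. Proposition C.3 gives $G_k\le(K+C)\mu$, with $C$ independent of $K$. It also gives $\|\theta^{\star\top}\Pi^K\|\le\|\Lambda\|^K+1$. Hence $G_k\le(1-\epsilon+o(1))K\mu$ whenever $m_k>\zeta$.

The fraction $\phi$ of such epochs therefore satisfies
$$K-o(1)\le\phi(1-\epsilon)K+(1-\phi)(K+C),$$
so $\phi\le C/(\epsilon K)+o(1)$. As $K$ and $\zeta$ are arbitrary, the claim follows. ∎

*Proof of Theorem 3(c).* Here $\lambda\le C\mu$ and $s\le b(\log d)^{1-\epsilon}$. Let $i$ be the index of the largest label. W.h.p. $y_i\ge\log d$, so $i\in H$. By (11),
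$$p_i^\top PDQ^\top q_i=\gamma y_ib^2+\mathrm{negl},\qquad\|p_i\|\|q_i\|=b+\mathrm{negl}.$$
Since $\|\Lambda\|\le Cs+C\lambda^{5/2}b=o(b\log d)$, it follows from (12) that $\|\Pi\|\ge cb\log d$.

The epochs alternate between $\Pi$ and $\Pi^\top$, so $\|v_k\|^2=\theta_0^\top(\Pi^\top\Pi)^k\theta_0$ is log-convex in $k$. W.h.p., $\theta_0$ has overlap at least $1/d$ with a top right singular vector of $\Pi$. Then, for all $k\ge1$,
$$\frac{\|v_k\|}{\|v_{k-1}\|}\ge\|v_k\|^{1/k}\ge\|\Pi\|\,d^{-1/k}.$$
Lemma A.1(a) at level $3\log d$ gives $\|\Pi\theta^\star\|,\|\Pi^\top\theta^\star\|\le Cs$. Therefore
$$m_k\le Cs\,d^{1/k}/\|\Pi\|\le C(\log d)^{-\epsilon}d^{1/k}.$$
This tends to zero uniformly over $k\ge2\log d/(\epsilon\mu)$. ∎

## Appendix D. Proof of Theorem 4

Let $w_j=S_{i_j}\cdots S_{i_1}\theta_0$. By (5), its norm is nondecreasing in $j$. Set
$$\Delta=\Big\lfloor\frac d{\mu\log d}\Big\rfloor,\qquad k=\Big\lfloor\frac{\log d}{4\mu}\Big\rfloor,\qquad t_0=\max\{t-k\Delta,0\},$$
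so that $t-t_0\le d/\mu^2$. W.h.p., the data satisfy
$$\max_iy_i\le3\log d,\qquad\max_i\|x_i\|^2\le2d,\qquad\Big\|\sum_ix_ix_i^\top\Big\|\le Cn,\qquad\sum_iy_i^3\le Cn.\tag{13}$$

**Reduction to norm growth.** Sum the increments of $\langle\theta^\star,w_j\rangle$ and use $\|w_{j-1}\|\le\|w_t\|$. This gives
$$|\langle\theta_t,\theta^\star\rangle|\le|\langle\theta_{t_0},\theta^\star\rangle|\frac{\|w_{t_0}\|}{\|w_t\|}+\frac\gamma d\sum_{t_0<j\le t}|z_{i_j}|^3\,|\langle x_{i_j},\theta_{j-1}\rangle|.$$
Given data satisfying (13), Cauchy–Schwarz bounds the expectation of the last term by $C(t-t_0)/d=o(1)$. This settles the case $t_0=0$. For $t_0>0$, it suffices to show that $\|w_t\|/\|w_{t_0}\|\to\infty$ in probability.

**Counting repeated samples.** Split $(t_0,t]$ into $k$ blocks of length $\Delta$. Let $\mathcal B_i$ be the event that sample $i$ is not drawn up to time $t_0$ and is drawn exactly once in each block. Since $t=o(n\log d)$,
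$$\pi:=\mathbb P(\mathcal B_i)=(\Delta/n)^k(1-1/n)^{t-k}=d^{-o(1)}(\Delta/n)^k.$$
As $\Delta/n\ge(\log d)^{-2}$, we have $\pi\ge d^{-1/2-o(1)}$. For $i\ne i'$,
$$\mathbb P(\mathcal B_i\cap\mathcal B_{i'})=\big(\Delta(\Delta-1)/n^2\big)^k(1-2/n)^{t-2k}\le(1+o(1))\pi^2.$$
With $\varphi$ as in Appendix B, Chebyshev's inequality gives
$$\frac1{n\pi}\sum_i\mathbf 1_{\mathcal B_i}\varphi(z_i)\to1\qquad\text{in probability}.\tag{14}$$

**Verifying the hypotheses of Lemma B.1.** Fix $i$. Condition on $\mathcal B_i$, on the times of the visits to $i$, and on the other samples, which satisfy (13) w.h.p. The remaining indices are i.i.d. uniform over the other samples. Let $U_j$ be the product of the updates strictly between the $j$-th and $(j+1)$-th visits. Let $v$ be the direction of the iterate just before the first visit.

By (13), one random update $S$ satisfies $\mathbb E\|Sw\|^2\le(1+C\log^2d/d)\|w\|^2$. Each $U_j$ has at most $2\Delta$ factors. With $\Gamma=\exp(2C\log d/\mu)$, it follows that
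$$\mathbb E\|U_{jj'}\|_F^2\le d\,\Gamma^{j-j'},\qquad\mathbb E\|U_{j1}v\|^2\le\Gamma^{j-1}.$$
By Markov's inequality, all the norm hypotheses hold with probability $1-O(k^2/\Gamma)=1-o(1)$.

For the trace, $\mathbb EU_j$ is a power of $\mathbb ES\succeq I$, so $\mathbb E\,\tau(U_j)\ge1$. Write $U_j=U''SU'$, where $S$ is one of the factors and $(x,y)$ is its sample. Deleting $S$ changes $\tau(U_j)$ by
$$\gamma y\,x^\top U'U''x/d^2.$$
The matrices $U'$ and $U''$ are independent of this draw, so the change has second moment at most $C\Gamma\log^2d/d^2$. The Efron–Stein inequality gives $\operatorname{Var}\tau(U_j)\le d^{-1+o(1)}$. Hence $\tau(U_j)\ge1/2$ for all $j$, w.h.p.

**Concluding the argument.** Call $i$ *good* if $\mathcal B_i$ holds, $\gamma y_i\ge1$, and the iterate $w$ just before the last visit to $i$ satisfies
$$|\langle x_i,w\rangle|\ge\Gamma^{-5}h^{k-1}\|w_{t_0}\|.$$
On $\mathcal B_i$, the vector $v$ and the matrices $U_j$ do not involve $x_i$. Lemma B.1 and the monotonicity of the norm therefore give
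$$\mathbb E\big[\mathbf 1_{\mathcal B_i}\,\varphi(z_i)\,\mathbf 1\{i\text{ is not good}\}\big]=o(\pi).$$
By (14), Markov's inequality and $\varphi\le d^{o(1)}$, at least $n\pi d^{-o(1)}$ samples are good w.h.p. Summing (5) over their last visits,
$$\frac{\|w_t\|^2}{\|w_{t_0}\|^2}\ge d^{-o(1)}\Big(\frac{h^2\Delta}n\Big)^k\ge d^{\epsilon/4-o(1)}.$$
The last step uses $h^2\Delta/n\ge(\log d)^{\epsilon-o(1)}$. The ratio diverges, which completes the proof. ∎
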